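# The Number of Solutions Left Undominated by a Pareto Set Approximation in the Multicriteria Axial Assignment Problem with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—An approximation of the Pareto set can be judged by the number $B$ of feasible solutions that it fails to dominate. This paper asks how small $B$ can be made with $s$ solutions in the three-index axial assignment problem of order $n$ with a fixed number $d+1$ of criteria. For any set $W$ of allowed assignments and independent costs in $[0,1]$ with unimodal densities at most $\varphi$, a budget of $s\geqslant 3^d$ solutions achieves $\mathbf{E}B\leqslant s\exp\big(O(\sqrt{\varphi n|W|}\,s^{-1/(2d)})\big)$. For the combination of two solutions that differ in $q$ components of equal bounded size, with i.i.d. Gaussian costs, the least value of $\ln B$ is asymptotic in probability to $q\sqrt{\pi/6}\,(\vartheta_d/s)^{1/(2d)}$, provided that $s\to\infty$ and $s=o((q/\ln q)^{2d})$. Here $\vartheta_d$ is the translative covering density of the $d$-simplex. In the same model with two criteria, the value of $\ln B$ for the algorithm of Afraimovich and Emelin is asymptotically $(\pi\ln q)^{1/4}$ times the optimum. For the unrestricted two-criteria problem with i.i.d. uniform costs and fixed $s$, the least $B$ is $(n!)^{2/(s+1)+o(1)}$ with high probability.

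*Keywords:* axial assignment problem, combining solutions, Pareto set approximation, domination analysis, smoothed analysis, covering density

## 1. INTRODUCTION

Multi-index axial assignment problems arise in scheduling, resource allocation, and tracking [1], and three indices already make them NP-hard [2]. One way to improve heuristic solutions is to combine them, that is, to optimize over the solutions assembled from their triples. With one criterion, this takes linear time for two solutions [3] and is NP-hard for four [4]. With two criteria, Afraimovich and Emelin [5] construct a chain of Pareto optimal combinations of two solutions in quadratic time. They assess an approximation $A$ of the Pareto set by the number $B(A)$ of feasible solutions that no member of $A$ dominates or equals in the criteria. They compute this number by enumeration for $n\leqslant 8$.

This paper asks how small $B(A)$ can be when $A$ contains $s$ solutions, and how close the algorithm of [5] comes to this limit. The question appears not to have been studied. Its single-criterion analog belongs to domination analysis [6]. The theory of approximate Pareto sets [7] controls the error in the criteria, but not the number of solutions left undominated. Smoothed analysis treats the extreme case $B(A)=0$: with $N$ binary variables, $d$ randomly perturbed linear criteria, and one arbitrary criterion, the Pareto set has expected size $O(N^{2d})$ [8–10].

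When all criteria are random, we bound the entire tradeoff between $s$ and $B$, for any set of allowed assignments. The main tool is a sharp bound on the expected number of near-optimal solutions in an arbitrary set of binary vectors. Isolation lemmas [11, 12] control the gaps between the few best solutions of such a set, and a bound of our form was known for the full cube [13]. We show that the cube, which is the feasible set obtained by combining two solutions, is the extremal case. For this combination problem with Gaussian costs, we then find the tradeoff with its exact constant.

Section 2 states the problem. Section 3 gives the construction and the general upper bound. Section 4 derives the exact asymptotics for two combined solutions and evaluates the algorithm of [5]. Section 5 treats the problem in which all assignments are allowed.

## 2. PROBLEM STATEMENT

Consider disjoint index sets $I,J,K$ of cardinality $n$ and a set $W\subseteq I\times J\times K$ of allowed triples. Fix $m\geqslant2$ and put $d=m-1$. Each triple $w$ has costs $c^1_w,\dots,c^m_w$. The problem $Z_m(W)$ is

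$$\sum_{w\in W:\ w\ni i}x_w=1,\quad i\in I\cup J\cup K,\tag{1}$$

$$x_w\in\{0,1\},\quad w\in W,\tag{2}$$

$$C_t(x)=\sum_{w\in W}c^t_wx_w\to\min,\quad t=\overline{1,m}.\tag{3}$$

We say that a solution $a$ *covers* a solution $x$ if $C_t(a)\leqslant C_t(x)$ for all $t$. For a set $A$ of feasible solutions, let $B(A)$ be the number of feasible solutions of $Z_m(W)$ covered by no member of $A$. For $m=2$ and $W=I\times J\times K$, this is the measure of [5]. Our object of study is

$$B_s=\min_{|A|\leqslant s}B(A).$$

The combination problem for solutions $x^1,\dots,x^r$ is $Z_m(W(x^1,\dots,x^r))$, where $W(x^1,\dots,x^r)$ consists of the triples used by these solutions. For $r=2$, join two indices whenever they lie in a common allowed triple. The feasible solutions are obtained by taking, independently in each connected component, either the triples of $x^1$ or those of $x^2$ [5, Proposition 3]. Let $q$ be the number of components in which $x^1$ and $x^2$ differ, and let $n_l$ be the number of triples of $x^1$ in the $l$th of them.

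For $m=2$, Algorithm 1 of [5] starts from the lexicographically best combination. It then switches, one at a time, the components in which the criteria conflict, in nonincreasing order of the gain in $C_2$ per unit of loss in $C_1$. We call it the *chain algorithm* and denote its output by $A^*$.

Below, "with high probability" (w.h.p.) means with probability tending to 1.

## 3. CONSTRUCTING AN APPROXIMATION OF A GIVEN SIZE

Let $s\geqslant3^d$ and $\Delta>0$ be given, and put $p=\lfloor(s^{1/d}-1)/2\rfloor$. Then $(2p+1)^d\leqslant s$ and $p\geqslant s^{1/d}/5$. The algorithm is intended for instances in which

$$|C_t(x)-C_m(x)|\leqslant\Delta\quad\text{for all feasible }x\text{ and }t=\overline{1,d}.\tag{4}$$

For costs in $[0,1]$, condition (4) always holds with $\Delta=n$. As in [7], we use a grid and rounding. Here the grid is placed on the differences of the criteria.

**Algorithm 1.** Constructing an approximation of size at most $s$.

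Step 1. Put $\delta=\Delta/(np)$ and $e^t_w=\lfloor(c^t_w-c^m_w)/\delta\rfloor$, $t=\overline{1,d}$. The *label* of a solution $x$ is the vector $e(x)=\sum_we_wx_w\in\mathbb Z^d$.

Step 2. For each label that occurs, find a feasible solution with this label and the least value of $C_m$.

Step 3. Group the labels into *classes* according to the vector $(\lceil e^t/n\rceil)_{t=1}^d$. From each nonempty class, output a solution with the least value of $C_m$.

**Example 1.** In the instance of [5, Example 1], $n=6$, and the eight combinations have the criteria values

$$(0,6),\ (1,5),\ (2,2),\ (3,5),\ (4,4),\ (3,1),\ (5,1),\ (6,0).$$

Take $s=3$ and $\Delta=6$, so that $p=\delta=1$ and the label is $C_1-C_2$. The classes consist of the first point, the next four, and the last three. Algorithm 1 outputs $(0,6)$, $(2,2)$, and $(6,0)$. It leaves $(1,5)$, $(3,1)$, and $(5,1)$ uncovered, so $B=3$.

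The analysis rests on a statement about one criterion.

**Proposition 1.** *Let $X\subseteq\{0,1\}^N$ be nonempty, and let $a_1,\dots,a_N$ be independent random variables with densities at most $\varphi_1,\dots,\varphi_N$. For $G>0$, let $X_G$ be the set of $x\in X$ for which $a\cdot x$ exceeds its minimum over $X$ by at most $G$. Then*

$$\mathbf E|X_G|\leqslant\sum_{S\subseteq\{1,\dots,N\}}\frac{(2G)^{|S|}}{|S|!}\prod_{i\in S}\varphi_i\leqslant\exp\Big(2\sqrt{2G\textstyle\sum_i\varphi_i}\Big).\tag{5}$$

**Proof.** A family of binary vectors *shatters* $S$ if every element of $\{0,1\}^S$ is the restriction of one of its members. By Pajor's form of the Sauer–Shelah lemma [14], a family shatters at least as many sets as it has members. It therefore suffices to bound the probability that $X_G$ shatters a given $S$. We may assume that $S\neq\emptyset$ and that $X$ shatters $S$.

Fix $a_i$ for $i\notin S$. For $\sigma\in\{0,1\}^S$, let $\mu_\sigma$ be the minimum of $\sum_{i\notin S}a_ix_i$ over the $x\in X$ with restriction $\sigma$. Then $X_G$ shatters $S$ exactly when $a_S$ lies in the convex set

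$$\Gamma=\{b\in\mathbb R^S:\ (\mu_\sigma+b\cdot\sigma)-(\mu_{\sigma'}+b\cdot\sigma')\leqslant G\text{ for all }\sigma,\sigma'\}.$$

If $b,b'\in\Gamma$, then $(b-b')\cdot(\sigma-\sigma')\leqslant2G$ for all $\sigma,\sigma'$. Let $\sigma$ and $\sigma'$ indicate the positive and the negative coordinates of $b-b'$. This gives $\|b-b'\|_1\leqslant2G$, so $\frac12(\Gamma-\Gamma)$ lies in the $\ell_1$-ball of radius $G$. By the Brunn–Minkowski inequality,

$$\operatorname{vol}\Gamma\leqslant\operatorname{vol}\tfrac12(\Gamma-\Gamma)\leqslant(2G)^{|S|}/|S|!.$$

The density of $a_S$ is at most $\prod_{i\in S}\varphi_i$, which proves the first inequality. The second follows from $\sum_{|S|=v}\prod_{i\in S}\varphi_i\leqslant(\sum_i\varphi_i)^v/v!$ and $\sum_vz^v/(v!)^2\leqslant e^{2\sqrt z}$. ∎

The first inequality in (5) is an equality if $X=\{0,1\}^N$, the $a_i$ are uniform on $[-1,1]$, $\varphi_i=1/2$, and $G\leqslant1$. Indeed, $|X_G|$ is then the number of sets $S$ with $\sum_{i\in S}|a_i|\leqslant G$.

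A density is called *unimodal* if its superlevel sets are intervals.

**Proposition 2.** *Let $c^1,\dots,c^m$ be independent and have unimodal densities at most $\varphi$. Let $\psi(\xi)$ be the supremum of the conditional density of $c^m$ given $\xi=(c^t-c^m)_{t=1}^d$. Then $\mathbf E\psi(\xi)\leqslant m\varphi$.*

**Proof.** Denote the densities by $f_t$, and put $\xi_m=0$. Then

$$\mathbf E\psi(\xi)=\int_{\mathbb R^d}\sup_a\prod_{t=1}^mf_t(\xi_t+a)\,d\xi.$$

Write $f_t$ as the integral over $u_t\in(0,\varphi)$ of the indicator of the interval $\{f_t>u_t\}$. The length $\ell_t(u_t)$ of this interval has integral 1. The integrand above is at most the measure of the set of $(u_1,\dots,u_m)$ for which the line $\{(\xi_t+a)_{t=1}^m:a\in\mathbb R\}$ meets the product of these intervals.

Such a line enters the box through one of its $m$ lower faces, and the map from each face to $\xi$ preserves volume. Hence the admissible $\xi$ have measure $\sum_t\prod_{t'\neq t}\ell_{t'}(u_{t'})$. Integrating over $u_1,\dots,u_m$ gives $m\varphi$. ∎

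**Theorem 1.** *Let $W$ be fixed, and let all costs be independent with unimodal densities at most $\varphi$. Let $\mathcal E$ be the event (4). On $\mathcal E$, the output $A$ of Algorithm 1 has at most $s$ elements, and*

$$\mathbf E\,[B(A)\mathbf 1_{\mathcal E}]\leqslant s\exp\Big(9\sqrt{m\varphi\Delta|W|}\;s^{-1/(2d)}\Big).$$

*In particular, for costs in $[0,1]$, the combination problem of any $r$ fixed solutions satisfies $\mathbf EB_s\leqslant s\exp\big(9n\sqrt{m\varphi r}\,s^{-1/(2d)}\big)$ for all $s\geqslant 3^d$.*

**Proof.** Each solution has $n$ triples, so

$$0\leqslant C_t(x)-C_m(x)-\delta e^t(x)<n\delta.$$

Under (4), we get $-np-n<e^t(x)\leqslant np$. Thus there are at most $(2p+1)^d\leqslant s$ classes.

Within a class, $C_t-C_m$ varies by less than $G=2n\delta=2\Delta/p$. The solution $a$ selected from a class therefore covers every $x$ of this class with $C_m(x)\geqslant C_m(a)+G$. So each uncovered solution is within $G$ of the minimum of $C_m$ over its class.

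Condition on all differences $c^t_w-c^m_w$. They determine $\mathcal E$ and the partition of the feasible set into classes. The costs $c^m_w$ remain independent, with densities at most $\psi_w$. Apply the first inequality in (5) to each class.

The resulting bound is multilinear in the $\psi_w$. These variables are independent, and $\mathbf E\psi_w\leqslant m\varphi$ by Proposition 2. Taking expectations and using the second inequality in (5), we obtain

$$\mathbf E\,[B(A)\mathbf 1_{\mathcal E}]\leqslant s\exp\big(4\sqrt{m\varphi\Delta|W|/p}\big).$$

It remains to use $p\geqslant s^{1/d}/5$. For the last assertion, take $\Delta=n$ and note that $|W|\leqslant rn$. ∎

The proof uses (1) only through the fact that every solution has $n$ ones. For general $W$, Step 2 is computationally hard, but for two solutions it is not.

**Proposition 3.** *If $W=W(x^1,x^2)$ and (4) holds, Algorithm 1 can be executed in $O(sn^m)$ arithmetic operations.*

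**Proof.** Process the components in turn. For each label, keep the least value of $C_m$ among the solutions that agree with $x^1$ on the unprocessed components, together with a back pointer. All these solutions are feasible, so at most $sn^d$ labels occur. Each of the $q\leqslant n$ components takes $O(1)$ operations per label. ∎

## 4. EXACT ASYMPTOTICS WHEN COMBINING TWO SOLUTIONS

Throughout this section, $W=W(x^1,x^2)$, the costs are i.i.d. Gaussian and independent of $x^1,x^2$, the sizes $n_l$ are bounded by a constant, and $q\to\infty$.

After a translation and multiplication by a negative constant, the criteria vectors of the $2^q$ feasible solutions become

$$y=\pm v_1\pm\dots\pm v_q,$$

where the $v_l\sim N(0,n_l\,\mathrm{Id}_m)$ are independent. We identify solutions with these vectors. Now $a$ covers $y$ if $a\geqslant y$ coordinatewise, and we use the same word for arbitrary points of $\mathbb R^m$. A point of a set is *maximal* if no other point of the set covers it.

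As in [15], we consider the convex hull of the solutions, which is the zonotope $P=\sum_l[-v_l,v_l]$. Put

$$R=\sqrt{\frac2\pi}\sum_l\sqrt{n_l},\qquad\lambda=\frac1{\sqrt{2\pi}}\sum_l\frac1{\sqrt{n_l}},\qquad q_*=\Big(\sum_l\sqrt{n_l}\sum_l\frac1{\sqrt{n_l}}\Big)^{1/2}.$$

All three quantities have order $q$, and $\lambda R=q_*^2/\pi$. If the $n_l$ are equal, then $q_*=q$.

Let $D$ be the unit ball of $\mathbb R^m$. Call a convex body $Q$ *$\delta$-round* if $(1-\delta)D\subseteq Q\subseteq(1+\delta)D$. The support function $h(u)=\sum_l|u\cdot v_l|$ of $P$ has mean $R$ at each unit vector $u$. By convexity and the law of large numbers on a finite net, $P/R$ is $o(1)$-round w.h.p.

Let $\|\cdot\|_Q$ be the gauge of a $\delta$-round body. Any subgradient $z$ of the gauge at $y\neq0$ satisfies $|z|\leqslant1/(1-\delta)$ and $z\cdot y\geqslant|y|/(1+\delta)$. Hence

$$z=y/|y|+O(\sqrt\delta).\tag{6}$$

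At a maximal point $y$ of $Q$, some outer normal is nonnegative. By (6), all coordinates of $y$, and of every outer unit normal at $y$, are then at least $-O(\sqrt\delta)$.

Let $\vartheta_d$ be the least density of a covering of $\mathbb R^d$ by translates of a simplex. Equivalently [16], the least number of translates of a small homothet of a simplex whose union contains a given convex body is asymptotic to $\vartheta_d$ times the ratio of the volumes. Clearly $\vartheta_1=1$, and $\vartheta_2=3/2$ by [17].

**Proposition 4.** *Let $Q$ be $\delta$-round, and let $\kappa_Q(g)$ be the least number of points of $Q$ that cover all points of $(1-g)Q$. Then $\kappa_Q(g)=(\vartheta_d+o(1))(2g)^{-d}$ as $\delta,g\to0$.*

**Proof.** First let $Q=D$. We may assume that the covering points are nonnegative unit vectors, and it suffices to cover the nonnegative vectors of length $1-g$. Square all coordinates. Write $\Sigma$ for the standard simplex in $\mathbb R^m$, and put $\gamma=1-(1-g)^2$.

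The set to be covered becomes $(1-\gamma)\Sigma$. In its hyperplane, a point $b\in\Sigma$ covers exactly the simplex $b-\gamma\Sigma$. Every translate of $-\gamma\Sigma$ that meets $(1-\gamma)\Sigma$ has this form. Thus $\kappa_D(g)\sim\vartheta_d\gamma^{-d}\sim\vartheta_d(2g)^{-d}$.

Now fix $\eta\in(0,1)$. We show that any two $\delta$-round bodies $Q,Q'$ satisfy

$$\kappa_{Q'}((1+\eta)g)\leqslant\kappa_Q(g)+O(\eta g^{-d})\tag{7}$$

for sufficiently small $\delta$ and $g$, with a constant depending only on $m$. Taking $D$ for each of the two bodies in turn then proves the proposition.

The map $\Phi(y)=y\|y\|_Q/\|y\|_{Q'}$ takes $tQ$ onto $tQ'$ for every $t>0$. By (6), its derivative is $\mathrm{Id}+O(\sqrt\delta)$ almost everywhere, so $\Phi-\mathrm{Id}$ is $O(\sqrt\delta)$-Lipschitz. Let $A\subseteq Q$ cover $(1-g)Q$. It suffices to cover the maximal points $y'$ of $(1-(1+\eta)g)Q'$. There are two cases.

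1. All coordinates of $y'$ are at least $\eta$. Let $y$ be the positive multiple of $y'$ with $\|y\|_Q=1-g$, and take $a\in A$ with $a\geqslant y$. A subgradient $z$ of $\|\cdot\|_Q$ at $y$ has coordinates at least $\eta/2$ and satisfies $z\cdot(a-y)\leqslant g$. Hence $|a-y|\leqslant2g/\eta$, and
$$\Phi(a)-y'=(a-y)+(\Phi(y)-y')+O(\sqrt\delta\,g/\eta).$$
The first term is nonnegative, and all coordinates of the second are at least $\eta^2g$. So $\Phi(a)$ covers $y'$ when $\delta$ is small.

2. Some coordinate of $y'$ is less than $\eta$. By maximality, it lies in $[-\eta,\eta]$. The radial projection of the boundary onto the unit sphere is bi-Lipschitz, so these points can be split into $O(\eta g^{-d})$ sets of diameter at most $g/(2\sqrt m)$. The coordinatewise supremum of each set is within $g/2$ of $(1-g)Q'$. It therefore belongs to $Q'$, and it covers the set.

This proves (7). ∎

To place solutions at prescribed positions, we use components whose switching costs little, an idea familiar from random knapsack problems [18]. The volume growth argument in the next proof goes back to Lueker [19].

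**Proposition 5.** *Let $\xi_1,\dots,\xi_N$ be independent centered isotropic Gaussian vectors in $\mathbb R^d$, with variances between two positive constants. Suppose that $N\leqslant q$ and $N/\ln q\to\infty$. There is a constant $\alpha>0$ such that, with probability $1-e^{-\Omega(N)}$, every point $\zeta$ with $|\zeta|\leqslant\alpha N$ is within $1/q$ of a subset sum of these vectors.*

**Proof.** Let $U_j$ be the union of the balls of radius $1/(2q)$ around the subset sums of the first $j$ vectors. Then $U_{j+1}=U_j\cup(U_j+\xi_{j+1})$. Call $j$ *dense* if $\mathbf P(z-\xi_{j+1}\in U_j\mid U_j)>1/4$ for some $z$.

If $j$ is not dense, the expected volume of $U_j\cap(U_j+\xi_{j+1})$ is at most $\frac14\operatorname{vol}U_j$. With conditional probability at least $1/2$, the volume then grows by a factor of at least $3/2$.

Put $N_1=\lfloor\alpha N\rfloor$, where $\alpha<1/2$. With probability $1-e^{-\Omega(N)}$, we have $\sum_{j\leqslant N_1}|\xi_j|=O(N_1)$. In that case $\operatorname{vol}U_{N_1}/\operatorname{vol}U_0\leqslant q^{O(1)}$, which permits only $O(\ln q)=o(N)$ growth steps. By the Chernoff bound, some $j<N_1$ is dense with probability $1-e^{-\Omega(N)}$. Consequently, $U_{N_1}$ occupies volume $\Omega(1)$ in a ball of radius $O(1)$ around some point $z$ with $|z|=O(N_1)$. These last three constants do not depend on $\alpha$.

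Fix $\zeta$ with $|\zeta|\leqslant\alpha N$, start with the residual $\rho=\zeta$, and examine the remaining vectors in turn. If $\rho-\xi_j\in U_{N_1}$, stop: $\zeta$ is within $1/(2q)$ of a subset sum. Otherwise, replace $\rho$ by $\rho-\xi_j$ if this brings it closer to $z$.

There is a constant $p_0>0$, independent of $\alpha$, with the following property. If $|\rho-z|>2$, a step stops the process or reduces this distance by at least $1/2$ with probability at least $p_0$. If $|\rho-z|\leqslant2$, a step stops the process with probability at least $p_0$. Only $O(\alpha N)$ such favorable steps are needed, and at least $N/2$ steps are available. For small $\alpha$, the failure probability is therefore $e^{-\Omega(N)}$. A union bound over a $1/(2q)$-net of $q^{O(1)}$ points finishes the proof. ∎

**Proposition 6.** *Let $g=g(q)$ be nonrandom, with $g\to0$ and $q\sqrt g/\ln q\to\infty$. Put $G=gR$ and $H=q_*\sqrt{\pi g/3}$. For every fixed $\eta>0$, the following statements hold w.h.p.*

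*(a) At most $e^{(1+\eta)H}$ solutions lie outside $(1-g)P$.*

*(b) Every point of $(1-g)P$ is covered by at least $e^{(1-\eta)H}$ solutions.*

*(c) Every boundary point of $P$ is within $\eta G$ of a solution.*

**Proof.** Put $M=\sqrt{\lambda G}$, so that $H=\pi M/\sqrt3$. The hypotheses give $\ln q=o(M)$, $G=o(M)$, and $1/q=o(G)$.

*Coordinates at a facet.* Almost surely, each facet of $P$ is a parallelepiped spanned by $d$ of the segments $[-v_l,v_l]$. There are $O(q^d)$ facets, so a property failing with probability $e^{-\Omega(M)}$ at a given facet holds w.h.p. at all facets. Also, all facets have diameter $O(\sqrt{\ln q})=o(M)$ w.h.p.

Condition on the $d$ vectors spanning a facet and on its outer unit normal $u$. Orient every other $v_l$ so that $u\cdot v_l>0$. Let $\tau_l=2(M/G)\,u\cdot v_l$, and let $\xi_l$ be the projection of $-2v_l$ onto $u^\perp$. All these variables are independent, and $\xi_l$ is isotropic Gaussian with variance $4n_l$. The solutions are the points

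$$y_0+\xi(S)-\frac GM\,\tau(S)\,u.\tag{8}$$

Here $y_0$ is one of the $2^d$ vertices of the facet, $S$ is a set of the other indices, and $\xi(S)$ and $\tau(S)$ are sums over $S$.

The sum of the densities of the $\tau_l$ is at most $\lambda G/M=M$. Since $G/M\to0$, it equals $(1+o(1))M$ at each fixed positive argument. Let $\chi\geqslant0$ be any fixed bounded integrable function. By the Chernoff bound, w.h.p. at all facets,

$$\sum_l\chi(\tau_l)=M\Big(\int_0^\infty\chi(\tau)\,d\tau+o(1)\Big).\tag{9}$$

*Proof of (a).* A solution outside $(1-g)P$ satisfies $u\cdot y>(1-g)h(u)$ for some facet. In (8), this means $\tau(S)\leqslant(1+o(1))M$. We count such sets as in the classical estimate for partitions into distinct parts. For any $b>0$, their number is at most

$$e^{b(1+o(1))M}\prod_l(1+e^{-b\tau_l})=\exp\Big(M\Big(b+\frac{\pi^2}{12b}+o(1)\Big)\Big)$$

by (9). For $b=\pi/\sqrt{12}$, this is $e^{(1+o(1))H}$. Summing over facets and vertices contributes a factor $q^{O(1)}=e^{o(H)}$.

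*Proof of (c).* Fix $\varepsilon>0$, sufficiently small in terms of $\eta$, and let $T=\{l:\tau_l\leqslant\varepsilon\}$. By (9), $|T|\sim\varepsilon M$, so $\tau(T)\leqslant2\varepsilon^2M$. By Proposition 5, the sums $\xi(S')$, $S'\subseteq T$, come within $1/q$ of every point of $u^\perp$ of norm at most $2\alpha'M$, where $\alpha'>0$ is a constant. Since the facet has diameter $o(M)$, formula (8) gives a solution within $2\varepsilon^2G+1/q\leqslant\eta G$ of each of its points.

*Proof of (b).* Put $b=(1+\varepsilon)\pi/\sqrt{12}$. With the $\tau_l$ fixed, choose a random set $S$ by including each $l\notin T$ independently with probability $1/(1+e^{b\tau_l})$. Let $\mu(S)$ be the probability of $S$. We have $\int_0^\infty\tau(1+e^{b\tau})^{-1}d\tau=\pi^2/(12b^2)$, and the binary entropy of $(1+e^{b\tau})^{-1}$ has integral $\pi^2/(6b)$. Hence, by (9):

- the mean of $\tau(S)$ is at most $((1+\varepsilon)^{-2}+o(1))M$;
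- the mean of $|S|$ is $O(M)$;
- the mean of $-\ln\mu(S)$ is at least $(\pi^2/(6b)-\varepsilon-o(1))M=(1-O(\varepsilon))H$.

Again by (9), all three variances are $O(M)$. By Chebyshev's inequality, all three variables are within $o(M)$ of their means with probability at least $1/2$. Thus there are at least $e^{(1-O(\varepsilon))H}$ sets $S$ disjoint from $T$ with $\tau(S)\leqslant(1-\frac32\varepsilon)M$ and $|S|=O(M)$.

This family depends only on the $\tau_l$. For each of its members, $|\xi(S)|>\alpha'M$ has probability $e^{-\Omega(M)}$. By Markov's inequality, at least half of the members satisfy $|\xi(S)|\leqslant\alpha'M$, except with probability $e^{-\Omega(M)}$.

Now add to each of them a suitable subset of $T$. For every $\zeta\in u^\perp$ with $|\zeta|\leqslant\alpha'M$, this gives at least $e^{(1-\eta)H}$ distinct solutions of the form

$$y_0+\zeta-tu+O(1/q),\qquad0\leqslant t\leqslant(1-\varepsilon)G.\tag{10}$$

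It suffices to prove (b) for a maximal point $z$ of $(1-g)P$. Take a facet containing $z/(1-g)$. By (6), its normal $u$ has coordinates at least $-o(1)$. Obtain $z'$ by adding $\varepsilon G/(2\sqrt m)$ to every coordinate of $z$. Then $|z'-y_0|=o(M)$ and

$$(1-\varepsilon/2-o(1))G\leqslant u\cdot(y_0-z')\leqslant2G.$$

Apply (10) with $\zeta$ equal to the projection of $z'-y_0$ onto $u^\perp$. The resulting solutions have the form $z'+t'u+O(1/q)$ with $0\leqslant t'\leqslant2G$. Each of their coordinates is at least the corresponding coordinate of $z'$ minus $o(G)$, so they all cover $z$. ∎

If $A$ does not cover a point $z$, it covers none of the solutions that cover $z$. Hence (a) and (b) show that w.h.p., simultaneously for all $A$,

$$\begin{aligned}\ln B(A)&\leqslant(1+\eta)H&&\text{if }A\text{ covers }(1-g)P,\\ \ln B(A)&\geqslant(1-\eta)H&&\text{otherwise.}\end{aligned}\tag{11}$$

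**Theorem 2.** *Under the assumptions of this section, let $s\to\infty$ and $s=o\big((q/\ln q)^{2d}\big)$. Then w.h.p.*

$$\ln B_s=(1+o(1))\,q_*\sqrt{\frac\pi6}\,\Big(\frac{\vartheta_d}s\Big)^{1/(2d)}.$$

*In particular, $\ln B_s\sim q\sqrt{\pi/(6s)}$ for two criteria and components of equal size.*

**Proof.** Put $g=\frac12(\vartheta_d/s)^{1/d}$. This sequence and its constant multiples satisfy the hypotheses of Proposition 6, and the asserted value of $\ln B_s$ is $H$. Fix a small $\eta>0$.

By Proposition 4, w.h.p. no $s$ points of $P$ cover $(1-(1-\eta)g)P$. Therefore (11) gives $\ln B_s\geqslant(1-\eta)^{3/2}H$.

By the same proposition, some $s$ points of $P$ cover $(1-(1+\eta)g)P$. We may take them to be maximal, and hence on the boundary. Replace each by a solution at distance $o(G)$, using Proposition 6(c).

These solutions cover $(1-(1+2\eta)g)P$. Indeed, adding $o(G)$ to all coordinates of a point of this set leaves it in $(1-(1+\eta)g)P$. Now (11) gives $\ln B_s\leqslant(1+\eta)\sqrt{1+2\eta}\,H$. Since $\eta$ is arbitrary, the theorem follows. ∎

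If $n=O(q)$, standard Gaussian costs satisfy (4) w.h.p. with $\Delta=O(q)$. Theorem 1 and Markov's inequality then give $\ln B(A)=O(qs^{-1/(2d)})$ w.h.p. in the range of Theorem 2. Thus the exponent in Theorem 1 has the correct order, and on these instances Algorithm 1 minimizes $\ln B$ up to a constant factor.

**Theorem 3.** *Under the assumptions of this section, let $m=2$ and let all $n_l$ be equal. Then w.h.p. the output of the chain algorithm satisfies $|A^*|\sim q/2$ and*

$$\ln B(A^*)\sim\sqrt{\frac{\pi q}3}\,(\pi\ln q)^{1/4},\qquad\text{whereas}\qquad\ln B_{|A^*|}\sim\sqrt{\frac{\pi q}3}.$$

**Proof.** Rescale so that the $v_l$ are standard Gaussian. Then $R=q\sqrt{2/\pi}$. Almost surely, $A^*$ is the set of maximal vertices of the polygon $P$. Consecutive vertices differ by $\pm2v_l$, where $v_l$ ranges over the vectors whose coordinates have opposite signs. Thus $|A^*|\sim q/2$. The formula for $B_{|A^*|}$ follows from Theorem 2 and the monotonicity of $B_s$ in $s$.

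For each edge of this chain, let $u_l$ be its outer unit normal and $z_l$ the coordinatewise minimum of its endpoints. A point of $P$ is uncovered by $A^*$ exactly when it exceeds some $z_l$ in both coordinates.

The distance from $z_l$ to its edge is $G_l=|v_l|\,|\sin2\theta_l|$, where $\theta_l$ is the polar angle of $v_l$. This angle is uniform and independent of $|v_l|$, and $\mathbf P(|v_l|>t)=e^{-t^2/2}$. Hence $\max_lG_l\sim\sqrt{2\ln q}$ w.h.p. Put

$$g=\sqrt{2\ln q}/R=\sqrt{\pi\ln q}/q$$

and fix a small $\eta>0$.

A point $y$ exceeding $z_l$ satisfies $u_l\cdot y>h(u_l)-G_l\geqslant(1-(1+\eta)g)h(u_l)$. Therefore $A^*$ covers $(1-(1+\eta)g)P$.

Conversely, take $l$ with the largest $G_l$. Applying (6) along the perpendicular from $z_l$ to its edge gives $\|z_l\|_P=1-(1+o(1))g$. So $z_l$ is an interior point of $(1-(1-\eta)g)P$, and $A^*$ does not cover this set.

By (11), $\ln B(A^*)\sim q\sqrt{\pi g/3}$, which is the stated value. ∎

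## 5. THE PROBLEM WITH ALL ASSIGNMENTS ALLOWED

For two criteria, Theorem 2 says that $B_s$ is the number of feasible solutions raised to a power of order $1/\sqrt s$. For the unrestricted problem with uniform costs and fixed $s$, the power is $1/(s+1)$.

We use the following fact. There is a constant $c_0$ such that, if each of the $n^3$ triples is kept independently with probability at least $c_0n^{-2}\ln n$, then the kept triples contain a feasible solution w.h.p. This is the spread theorem of [20] applied to feasible solutions: any $j$ given triples belong to a uniformly random solution with probability at most $(e/n)^{2j}$.

**Theorem 4.** *Let $m=2$ and $W=I\times J\times K$, and let the costs be independent and uniform on $[0,1]$. For every fixed $s\geqslant1$, w.h.p. as $n\to\infty$,*

$$B_s=(n!)^{2/(s+1)+o(1)}.$$

**Proof.** Write $C_1(x)=n^{1-\alpha(x)}$ and $C_2(x)=n^{1-\beta(x)}$, so that $\alpha,\beta\geqslant0$. For fixed $a,b\geqslant0$, let $N(a,b)$ count the solutions with $\alpha\geqslant a$ and $\beta\geqslant b$.

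There are $(n!)^2$ solutions, and $\mathbf P(C_t(x)\leqslant z)\leqslant z^n/n!$. Hence $\mathbf EN(a,b)\leqslant n^{(2-a-b)n}$. In particular, $N(a,b)=0$ w.h.p. if $a+b>2$. We claim that for $a+b<2$, w.h.p.

$$N(a,b)=n^{(2-a-b+o(1))n}.\tag{12}$$

Only the lower bound remains to be proved. Each triple satisfies $c^1_w\leqslant n^{-a}$ and $c^2_w\leqslant n^{-b}$ independently with probability $\rho=n^{-a-b}$. The set of such triples can be coupled to contain two independent random sets of density $\rho/2$.

Fix a small $\eta>0$. For each of the first $\lfloor(1-\eta)n\rfloor$ indices of $I$ in turn, choose uniformly a triple of the first set that contains this index and is disjoint from the earlier choices. W.h.p. every step has at least $\rho\eta^2n^2/4$ options, by the Chernoff bound, and the second set completes the solution, by the fact above.

So w.h.p. the two sets are such that this procedure succeeds with conditional probability at least $1/2$. Each successful sequence of choices has conditional probability at most $(\rho\eta^2n^2/4)^{-\lfloor(1-\eta)n\rfloor}$. Since $\eta$ is arbitrary, (12) follows.

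Put $\omega=2/(s+1)$. By (12), there are solutions $x^{(i)}$, $i=\overline{1,s}$, with $\alpha\geqslant i\omega-\eta$ and $\beta\geqslant2-i\omega-\eta$. Let $x$ be covered by none of them, and let $i\in\{0,\dots,s\}$ be the largest index with $\alpha(x)\geqslant i\omega-\eta$. Then $\beta(x)\geqslant2-(i+1)\omega-\eta$. This is trivial for $i=s$, and for $i<s$ it holds because $x^{(i+1)}$ does not cover $x$. By (12), $B_s\leqslant n^{(\omega+2\eta+o(1))n}$.

For the lower bound, apply the first-moment estimate on a finite grid. It shows that w.h.p. all solutions have $\alpha+\beta\leqslant2+\eta$. For any set $A$ of at most $s$ solutions, some interval $(a_0,a_0+\omega)\subseteq[0,2]$ contains none of their values of $\alpha$. Each member of $A$ then has $\alpha\leqslant a_0$ or $\beta\leqslant2+\eta-a_0-\omega$, so all solutions exceeding both thresholds are uncovered.

Raise both thresholds to the next larger multiples of $\eta$, so that (12) is needed for only finitely many pairs. This gives $B(A)\geqslant n^{(\omega-3\eta-o(1))n}$ for all such $A$. Since $\eta$ is arbitrary and $\ln n!\sim n\ln n$, the theorem follows. ∎

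## 6. CONCLUSIONS

The quality measure of [5] has been related to the size of the approximation under random costs. For independent costs with bounded unimodal densities, one upper bound holds for every set of allowed assignments. For two combined solutions, an approximation meeting this bound is found in time polynomial in $n$ and $s$. For Gaussian costs and bounded components, the optimal value of $\ln B$ has been determined asymptotically for $s\to\infty$, $s=o((q/\ln q)^{2d})$. With two criteria and equal components, the chain algorithm misses this optimum by a slowly growing factor, caused by the deepest step of its staircase.

Theorems 2–4 are asymptotic, and the analysis does not cover parent solutions that depend on the costs, such as local optima. It remains open whether the constant of Theorem 2 can be attained in polynomial time throughout its range, and how Theorem 4 extends to growing $s$.

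## REFERENCES

1. Burkard, R., Dell'Amico, M., and Martello, S., *Assignment Problems*, Philadelphia: SIAM, 2012.
2. Garey, M.R. and Johnson, D.S., *Computers and Intractability*, San Francisco: Freeman, 1979.
3. Afraimovich, L.G. and Emelin, M.D., Combining Solutions of the Axial Assignment Problem, *Autom. Remote Control*, 2021, vol. 82, no. 8, pp. 1418–1425.
4. Afraimovich, L.G. and Emelin, M.D., Complexity of Solutions Combination for the Three-Index Axial Assignment Problem, *Mathematics*, 2022, vol. 10, no. 7, art. no. 1062.
5. Afraimovich, L.G. and Emelin, M.D., Pareto Set Design When Combining Feasible Solutions of the Multicriteria Axial Assignment Problem, *Autom. Remote Control*, 2025, vol. 86, no. 5, pp. 432–444.
6. Glover, F. and Punnen, A.P., The Travelling Salesman Problem: New Solvable Cases and Linkages with the Development of Approximation Algorithms, *J. Oper. Res. Soc.*, 1997, vol. 48, pp. 502–510.
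7. Papadimitriou, C.H. and Yannakakis, M., On the Approximability of Trade-offs and Optimal Access of Web Sources, *Proc. FOCS*, 2000, pp. 86–92.
8. Beier, R., Röglin, H., and Vöcking, B., The Smoothed Number of Pareto Optimal Solutions in Bicriteria Integer Optimization, *Proc. IPCO*, 2007, pp. 53–67.
9. Moitra, A. and O'Donnell, R., Pareto Optimal Solutions for Smoothed Analysts, *SIAM J. Comput.*, 2012, vol. 41, no. 5, pp. 1266–1284.
10. Brunsch, T. and Röglin, H., Improved Smoothed Analysis of Multiobjective Optimization, *J. ACM*, 2015, vol. 62, no. 1, art. no. 4.
11. Beier, R. and Vöcking, B., Typical Properties of Winners and Losers in Discrete Optimization, *Proc. STOC*, 2004, pp. 343–352.
12. Röglin, H. and Teng, S.-H., Smoothed Analysis of Multiobjective Optimization, *Proc. FOCS*, 2009, pp. 681–690.
13. Borst, S., Dadush, D., Huiberts, S., and Tiwari, S., On the Integrality Gap of Binary Integer Programs with Gaussian Data, *Math. Program.*, 2023, vol. 197, pp. 1221–1263.
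14. Pajor, A., *Sous-espaces $\ell_1^n$ des espaces de Banach*, Paris: Hermann, 1985.
15. Brunsch, T., Goyal, N., Rademacher, L., and Röglin, H., Lower Bounds for the Average and Smoothed Number of Pareto-Optima, *Theory Comput.*, 2014, vol. 10, pp. 237–256.
16. Rogers, C.A., *Packing and Covering*, Cambridge: Cambridge Univ. Press, 1964.
17. Januszewski, J., Covering the Plane with Translates of a Triangle, *Discrete Comput. Geom.*, 2010, vol. 43, pp. 167–178.
18. Dyer, M.E. and Frieze, A.M., Probabilistic Analysis of the Multidimensional Knapsack Problem, *Math. Oper. Res.*, 1989, vol. 14, no. 1, pp. 162–176.
19. Lueker, G.S., Exponentially Small Bounds on the Expected Optimum of the Partition and Subset Sum Problems, *Random Struct. Algorithms*, 1998, vol. 12, no. 1, pp. 51–62.
20. Frankston, K., Kahn, J., Narayanan, B., and Park, J., Thresholds versus Fractional Expectation-Thresholds, *Ann. of Math.*, 2021, vol. 194, no. 2, pp. 475–495.
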